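# Critical Orders for the Gaussian Approximation of Sample Medians of Moving Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample median of $n$ observations from a moving average of order $q$ with i.i.d. symmetric innovations and arbitrary coefficients. For Gaussian innovations, we construct models with $q$ of order $\sqrt n$ whose median has no Gaussian limit. We also prove a Berry–Esseen bound of order $q(\log 8q)^{3/4}/\sqrt n$, uniform in the coefficients, so the example is extremal up to a logarithm. For symmetric stable innovations of index less than two, the central limit theorem holds uniformly in the coefficients if and only if $q=o(n^{1/3})$. No lower bound on the variance is assumed.

## 1. Introduction

The Central Limit Theorem (CLT) for sample quantiles is well understood when the law of the data is fixed. Reiss (1974) obtained the rate $n^{-1/2}$ for independent observations. Sen (1968) proved asymptotic normality under $m$-dependence, and Lahiri and Sun (2009) obtained the rate $n^{-1/2}$ under mixing and regularity conditions.

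Dey and Terlov (2022) allowed the range of dependence to grow with $n$. For the median of a moving average of order $q$, they give the bound $(q^2+q\log n)/\sqrt n$, and hence a CLT when $q\ll n^{1/4}$. Their theorem assumes that $\sigma_n^2$, the normalized variance of the number of observations below the true median, stays between two positive constants.

This count is a bounded $q$-dependent sum. Extending Berk (1973) and Romano and Wolf (2000), Janson (2021) proved a CLT that applies to it when $q\ll\sigma_n\sqrt n$. The Berry–Esseen bound of Janisch and Lehéricy (2024) for dependency graphs gives the error $q^2/(\sigma_n^3\sqrt n)$; see Cai, Shao and Zhang (2026) and Janisch (2026) for unbounded summands. For Gaussian data, one also has the theorem of Breuer and Major (1983) and its quantitative versions, such as those of Bardet and Surgailis (2013) and Nourdin, Peccati and Yang (2019). These bounds deteriorate as the variance becomes small. To our knowledge, it was not known how large $q$ can be if the CLT is to hold for all coefficients.

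In this work, we show that the answer depends on the innovations. The critical order is $n^{1/3}$ for symmetric stable innovations of index less than two. For Gaussian innovations it is $n^{1/2}$, up to a logarithm. In each case we give an example at the critical order and a Berry–Esseen bound below it.

### 1.1. An uncertainty principle

In both examples the data nearly alternate in sign, so the count fluctuates very little. Its variance is then comparable to the contribution of a few rare windows in which the alternation breaks down.

The main difficulty is to show that, for Gaussian data, no choice of coefficients makes this effect much stronger than in our example. The small variance comes from cancellation, so we need to bound a third moment by the true variance. We do so by taking the Fourier transform on the underlying Gaussian space. The transform of the count lies near a union of lines, and $q$-dependence forces this union to be curved. An uncertainty principle then prevents the count from concentrating on the event that many observations are close to the median (Proposition 3.6).

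### 1.2. Notations

- $Z$ is a standard normal variable, with distribution function $\Phi$ and density $\phi$.
- $d_{KS}$ is the Kolmogorov–Smirnov distance, and $\|\cdot\|_p$ is the $L^p$ norm.
- $a\lesssim b$ means $a\le Cb$, $a\approx b$ means $a\lesssim b\lesssim a$, and $a\ll b$ means $a=o(b)$.

Implicit constants are absolute in the Berry–Esseen bounds. In the examples, they may depend on the fixed parameters but not on $n$.

### 1.3. Setup

Let $(\zeta_t)_{t\in\mathbb Z}$ be i.i.d. and symmetric, with a continuous distribution. Given $q\ge1$ and real coefficients $c_0,\dots,c_q$, not all zero, the $\mathrm{MA}(q)$ model is
$$X_t=\mu+\sum_{i=0}^q c_i\zeta_{t-i}.$$
Both $q$ and the coefficients may depend on $n$. We assume throughout that $n\ge4q$.

Let $F$ be the distribution function of $X_t$. The sample median $M_n$ is the order statistic of rank $\lfloor n/2\rfloor+1$ among $X_1,\dots,X_n$.

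**Assumption 1.1.** There are $\theta>0$ and $A\ge0$ such that $|F(\mu+y/\theta)-\frac12-y|\le Ay^2$ for all $y\in\mathbb R$.

Thus $\theta=F'(\mu)$. For symmetric $\alpha$-stable innovations, including the Gaussian case $\alpha=2$, the variable $X_t-\mu$ has the law of a multiple of $\zeta_0$. The assumption then holds with $A$ depending only on $\alpha$. Define
$$\sigma_n^2:=\frac1n\operatorname{Var}\Big(\sum_{t=1}^n\mathbf 1_{X_t\le\mu}\Big),\qquad d_n:=d_{KS}\Big(\frac{\theta\sqrt n}{\sigma_n}(M_n-\mu),\,Z\Big).$$
Lemma 3.2 shows that $\sigma_n>0$.

For a sequence of models, we say that $M_n$ *has no Gaussian limit* if there are no $a_n>0$ and $b_n$ for which $(M_n-b_n)/a_n$ converges in law to $Z$ along a subsequence. This implies $\liminf d_n>0$.

### 1.4. Main results

**Theorem 1.2 (Gaussian innovations).** *Let the innovations be standard normal.*

*(a) Fix $a>0$ and let $q=\lfloor a\sqrt n\rfloor$. There are coefficients for which $\sigma_n^2\approx1/q$ and $M_n$ has no Gaussian limit.*

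*(b) For all $n\ge4q$ and all coefficients,*
$$d_n\lesssim\frac{q(\log 8q)^{3/4}}{\sqrt n}.$$

**Theorem 1.3 (General innovations).**

*(a) Let the innovations be symmetric $\alpha$-stable with $\alpha\in(0,2)$, and suppose that $n^{1/3}\lesssim q\ll n$. There are coefficients for which $\sigma_n\sqrt n\approx q$ and $M_n$ has no Gaussian limit.*

*(b) For every model satisfying Assumption 1.1 and all $n\ge4q$,*
$$d_n\lesssim(1+A)\frac{q}{\sigma_n\sqrt n}\lesssim(1+A)\frac{q^{3/2}}{\sqrt n}.$$

Appending zero coefficients increases the order without changing the model. This gives the following consequence.

**Corollary 1.4.** *Fix the law of the innovations, and let $d_n^*$ be the supremum of $d_n$ over all coefficients of order $q=q_n\le n/4$.*

1. *For symmetric $\alpha$-stable innovations with $\alpha<2$, we have $d_n^*\to0$ if and only if $q\ll n^{1/3}$.*
2. *For Gaussian innovations, $d_n^*\to0$ if $q\ll\sqrt n/(\log n)^{3/4}$, and only if $q\ll\sqrt n$.*

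**Remark 1.5.** Suppose that $\sigma_n\approx1$, as in Dey and Terlov (2022), and that $A$ is bounded. Theorem 1.3(b) gives $d_n\lesssim q/\sqrt n$, and part (a) gives a stable counterexample with $q\approx\sqrt n$ and $\sigma_n\approx1$. Thus, for i.i.d. innovations, their range $q\ll n^{1/4}$ extends to $q\ll n^{1/2}$ and in general no further. They also allow innovations with different laws, which we do not treat.

**Remark 1.6.** Theorem 1.3(b) is the elementary part of the paper; it is a quantitative version of Janson's condition for the median. Theorem 1.2(b) goes beyond that condition. When $\sigma_n^2\approx1/q$, the ratio $q/(\sigma_n\sqrt n)$ diverges as soon as $q\gg n^{1/3}$.

### 1.5. Organization

Section 2 describes the two examples. Section 3 contains the preliminary results, and Section 4 proves Theorems 1.2 and 1.3. In Section 5, we discuss what remains open and show that, for Gaussian data, the median is the only quantile with this behavior. From now on, $\mu=0$.

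## 2. Two moving-average models

Let $f(\tau)$ be proportional to $\exp(-1/(\tau(1-\tau)))$ on $(0,1)$ and zero elsewhere, with $f\ge0$ and $\int f^2=1$. Put
$$\Lambda(\tau):=\int f(u)f(u+\tau)\,du.$$
The function $\Lambda$ is smooth, even and supported on $[-1,1]$. It is log-concave because $f$ is, so it is nonincreasing on $[0,\infty)$. Moreover, $(1-\Lambda(\tau))/\tau^2$ extends to a smooth positive function.

### 2.1. The Gaussian model

Let $Y,U,V$ be independent copies of the smooth process $\int f(\tau-u)\,dW(u)$, where $W$ is a two-sided Brownian motion. With $\varepsilon=1/q$, set
$$X_t=\sqrt{1-\varepsilon^2}\,(-1)^tY(t/q)+\varepsilon\cos(\pi t/2)\,U(t/q)+\varepsilon\sin(\pi t/2)\,V(t/q).\tag{2.1}$$
This Gaussian sequence is stationary, with covariance
$$\rho(k)=(-1)^k\Lambda(k/q)(1-\varepsilon^2b_k),\qquad b_k:=1-\cos(\pi k/2).\tag{2.2}$$
Since $\rho(k)=0$ for $|k|>q$, the Fejér–Riesz theorem shows that it has the law of a Gaussian $\mathrm{MA}(q)$ model.

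The proof exploits the following event. With probability of order $1/q$ per window of length $q$, the process $Y$ has a local minimum at height about $\varepsilon$. The second term of (2.1) then changes about $\sqrt q$ signs in the same direction. When $n\approx q^2$, the expected number of these events is of order one.

### 2.2. The stable model

Let $\mathbb Ee^{iu\zeta_0}=e^{-|u|^\alpha}$, $m=\lfloor q/3\rfloor$ and $\varepsilon=(m/n)^{1/\alpha}$. Take
$$c_i=m^{-1/\alpha}\big((-1)^if(i/m)+\varepsilon f(i/m-2)\big).\tag{2.3}$$
Then $X_t=(-1)^tY(t/m)+\varepsilon U(t/m)$, where now
$$Y(\tau)=m^{-1/\alpha}\sum_i(-1)^if(\tau-i/m)\zeta_i,\qquad U(\tau)=m^{-1/\alpha}\sum_if(\tau-2-i/m)\zeta_i.$$
Here a single innovation of size about $n^{1/\alpha}$ produces a run of about $m$ equal signs.

## 3. Preliminary Results

Write
$$I_t(x):=\mathbf 1_{X_t\le x}-F(x),\qquad S_n(x):=\sum_{t=1}^nI_t(x),$$
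$$s^2:=\operatorname{Var}S_n(0)=n\sigma_n^2,\qquad\sigma^2:=\sum_{|k|\le q}\mathbb E\,I_0(0)I_k(0).$$
By the definition of the median,
$$\mathbb P(M_n\le x)=\mathbb P\big(S_n(x)>-n(F(x)-\tfrac12)\big).\tag{3.1}$$

### 3.1. Block decomposition

**Theorem 3.1 (Theorem 2.6 in Chen and Shao, 2004).** *Let $(B_j)$ be a finite, centered, $1$-dependent sequence whose sum has variance $v^2>0$. For all $z\in\mathbb R$,*
$$\Big|\mathbb P\Big(\sum_jB_j\le vz\Big)-\Phi(z)\Big|\lesssim\frac{\sum_j\mathbb E|B_j|^3}{(1+|z|)^3v^3}.$$

We apply this theorem to a martingale decomposition of the kind used by Gordin (1969) and Janson (2021). Let $J=\lceil n/q\rceil$ and $\mathcal Z_j=(\zeta_t)_{(j-1)q<t\le jq}$. Let $G_j(x)$ be the sum of $I_t(x)$ over $t\in((j-1)q,jq]\cap[1,n]$. Define
$$B_j(x):=G_j(x)-\mathbb E[G_j(x)\mid\mathcal Z_{j-1}]+\mathbb E[G_{j+1}(x)\mid\mathcal Z_j],\qquad0\le j\le J.\tag{3.2}$$

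We also need a circular model. For $N\ge2q+1$, define $(X_t^\circ)_{t\in\mathbb Z_N}$ using the same coefficients and $N$ innovations indexed modulo $N$. Put $S_N^\circ:=\sum_t(\mathbf 1_{X_t^\circ\le0}-\frac12)$.

**Lemma 3.2.** *The variables $B_j(x)$ are centered, orthogonal and $1$-dependent, and their sum is $S_n(x)$. For $1\le j\le J-2$,*
$$\mathbb EB_j(0)^2=q\sigma^2,\qquad\|B_j(0)\|_3\le2\|S_{8q}^\circ\|_3.$$
*Moreover,*
$$\sigma^2\ge\frac1{12q},\qquad\frac{n\sigma^2}2\le s^2\le nq.\tag{3.3}$$

*Proof.* Both $G_j$ and $B_j$ are functions of $(\mathcal Z_{j-1},\mathcal Z_j)$, and $\mathbb E[B_j\mid\mathcal Z_i,\,i<j]=0$. The corrections in (3.2) telescope. This proves the first assertion.

For $1\le j\le J-2$, the variables $B_j(0)$ have a common law. Keeping the coefficients fixed and letting $n\to\infty$ in $s^2=\sum_j\mathbb EB_j(0)^2$ identifies their variance as $q\sigma^2$. If the circular model of length $8q$ is built from $\mathcal Z_0,\dots,\mathcal Z_7$, then
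$$B_1(0)=\mathbb E[S_{8q}^\circ\mid\mathcal Z_0,\mathcal Z_1]-\mathbb E[S_{8q}^\circ\mid\mathcal Z_0].$$
This gives the bound on the $L^3$ norm.

For $|k|\le N/2$, the pair $(X_0^\circ,X_k^\circ)$ has the law of $(X_0,X_k)$. Hence $\mathbb E(S_N^\circ)^2=N\sigma^2$. Since $S_{2q+1}^\circ\in\mathbb Z+\frac12$, we get $(2q+1)\sigma^2\ge\frac14$. Finally, $s^2\ge(J-2)q\sigma^2\ge n\sigma^2/2$ and $s^2\le n(2q+1)/4$. ∎

Integrality as an obstruction to small fluctuations is a familiar idea; see, for example, Aizenman, Goldstein and Lebowitz (2001).

### 3.2. From counts to the median

**Lemma 3.3.** *Under Assumption 1.1, let $w=w(x):=n(F(x)-\frac12)/s$ and $0<\ell\le1$. Suppose that, whenever $|w|\le1/(2\ell)$,*
$$|\operatorname{Var}S_n(x)-s^2|\le\ell|w|s^2,\qquad\sum_j\mathbb E|B_j(x)|^3\lesssim\ell(1+|w|)^3s^3.\tag{3.4}$$
*Then $d_n\lesssim\ell+A\sqrt{q/n}$.*

*Proof.* Let $|w|\le1/(2\ell)$ and $v^2=\operatorname{Var}S_n(x)$, so that $v^2/s^2\in[\frac12,\frac32]$. By (3.1) and Theorem 3.1,
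$$|\mathbb P(M_n\le x)-\Phi(ws/v)|\lesssim\ell.$$
Also $|\Phi(ws/v)-\Phi(w)|\lesssim\ell w^2e^{-w^2/3}\lesssim\ell$. Thus $|\mathbb P(M_n\le x)-\Phi(w)|\lesssim\ell$ in this range. The bound extends to all $x$, because $w$ is continuous, both terms are monotone in $x$, and $\Phi(-1/(2\ell))\lesssim\ell$.

Now put $z=n\theta x/s$ and $a=As/n\le A\sqrt{q/n}$. Assumption 1.1 gives $|w-z|\le az^2$. If $a|z|\le\frac12$, then $|\Phi(w)-\Phi(z)|\lesssim az^2e^{-z^2/8}\lesssim a$. Monotonicity again extends this to all $z$. ∎

The next lemma is our criterion for the failure of the CLT.

**Lemma 3.4.** *Consider a sequence of models satisfying Assumption 1.1 with bounded $A$. Let $0<H=H_n\ll n$, and suppose that:*

*(i) $s\lesssim H$;*

*(ii) for each fixed $z$, $\operatorname{Var}\big(S_n(zH/(n\theta))-S_n(0)\big)\ll H^2$;*

*(iii) there is a variable $S'$ with the law of $S_n(0)$ such that $S_n(0)-S'=\sum_{j=1}^D\Delta_j$, where $D\to\infty$, the $\Delta_j$ are independent and symmetric, and $\mathbb P(|\Delta_j|\ge cH)\ge c/D$ for a fixed $c>0$.*

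*Then $s\approx H$, and $M_n$ has no Gaussian limit.*

*Proof.* By (iii), $4s^2\ge\sum_j\mathbb E\Delta_j^2\ge c^3H^2$.

By (i), every subsequence has a further subsequence along which $S_n(0)/H$ converges in law to some $\Xi$. For $x=zH/(n\theta)$, we have $n(F(x)-\frac12)=zH+o(H)$. Hence (3.1) and (ii) show that $n\theta M_n/H$ converges in law to $-\Xi$.

Fix an integer $r\ge1$. The number of $j$ with $|\Delta_j|\ge cH$ dominates a $\mathrm{Bin}(D,c/D)$ variable. It is therefore at least $r$ with probability at least $e^{-c}c^r/r!-o(1)$. On this event, condition on all the $|\Delta_j|$. The first $r$ large terms are positive with probability $2^{-r}$. Independently, the sum of the other terms is nonnegative with probability at least $\frac12$.

Since $\mathbb P(S_n(0)-S'\ge rcH)\le2\,\mathbb P(|S_n(0)|\ge rcH/2)$, we obtain
$$\mathbb P(|\Xi|\ge rc/2)\ge2^{-r-2}e^{-c}c^r/r!\qquad\text{for every }r.$$
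Thus $\Xi$ is neither constant nor Gaussian. The convergence of types theorem completes the proof. ∎

### 3.3. Occupation times

**Lemma 3.5.** *Suppose that $U_1,\dots,U_m$ have densities bounded by $C$, and that $(U_t,U_u)$ has a density bounded by $Cm/|t-u|$ for $t\ne u$. Let $T_\eta=\#\{t:|U_t|\le\eta\}$. For $\beta\in(1,2)$ and $\eta>0$,*
$$\mathbb ET_\eta^2\lesssim m\eta+m^2\eta^\beta,$$
*with a constant depending only on $C$ and $\beta$.*

*Proof.* For $k=|t-u|\ge1$,
$$\mathbb P(|U_t|\le\eta,\,|U_u|\le\eta)\lesssim\min\{\eta,\eta^2m/k\}\le\eta^\beta(m/k)^{\beta-1}.$$
Sum over these pairs and add the diagonal terms. ∎

### 3.4. A weighted inequality for Gaussian sequences

In this subsection, $N=8q$ and $|k|$ denotes the distance from $k$ to $0$ in $\mathbb Z_N$.

**Proposition 3.6.** *Let $(X_t)_{t\in\mathbb Z_N}$ be a centered stationary Gaussian sequence with covariance $\rho$, where $\rho(0)=1$ and $\rho(k)=0$ for $|k|>q$. Let $S=\sum_tg_t(X_t)$ for measurable functions $g_t:\mathbb R\to[-1,1]$, and let $T_\eta=\#\{t:|X_t|\le\eta\}$. For $\eta\ge q^{-2}$,*
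$$\mathbb E[S^2T_\eta]\lesssim q\sqrt\eta\,(\log N)^{1/4}\,\mathbb ES^2+1.$$

The last step of the proof uses the elementary uncertainty principle of Donoho and Stark (1989). We apply it one line at a time, in the spirit of the trace estimates of Agmon and Hörmander (1976).

*Proof.* Write $X_t=\langle x,e_t\rangle$, where $x$ is standard Gaussian in $\mathbb R^N$ and the $e_t$ are unit vectors. Let $\nu$ be the spectral measure, so that $\rho(k)=\int e^{ik\omega}d\nu(\omega)$. For real $a_t$,
$$\Big|\sum_ta_te_t\Big|=\Big\|\sum_ta_te^{it\omega}\Big\|_{L^2(\nu)}.\tag{3.5}$$

*Step 1: Curvature.* Let $\kappa_k\in[0,1]$ be the standard deviation of $\cos k\omega$ under $\nu$, so that
$$\kappa_k^2=\tfrac12(1+\rho(2k))-\rho(k)^2.$$
The Chebyshev polynomial of degree $j$ is $j^2$-Lipschitz on $[-1,1]$. Hence $\kappa_{jk}\le j^2\kappa_k$.

Suppose that $d=|2k|\ge1$, and put $j=\lfloor2q/d\rfloor+1$. Then $2q<jd\le4q$, so $|2jk|=jd>2q$ and $|jk|>q$. Therefore $\kappa_{jk}^2=\frac12$, which gives $\kappa_k\ge2^{-1/2}(d/4q)^2$. The map $k\mapsto2k$ is two-to-one, so
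$$\#\{k\in\mathbb Z_N:\kappa_k\le\kappa\}\lesssim q\sqrt\kappa\qquad\text{for }\kappa\ge q^{-2}.\tag{3.6}$$

*Step 2: Localization of the Fourier transform.* Let $\phi_N$ be the standard Gaussian density on $\mathbb R^N$. Put
$$\psi_t(x)=g_t(\langle x,e_t\rangle)\phi_N(x)^{1/2},\qquad\psi=\sum_t\psi_t,\qquad\Pi_r=\{x:|\langle x,e_r\rangle|\le\eta\}.$$
Writing $\|\cdot\|$ for the norm of $L^2(\mathbb R^N,dx)$, we have
$$\|\psi\|^2=\mathbb ES^2,\qquad\sum_r\|\psi\mathbf 1_{\Pi_r}\|^2=\mathbb E[S^2T_\eta].$$

Use the unitary Fourier transform with kernel $e^{-i\langle\xi,x\rangle}$. The measure $|\widehat\psi_t(\xi)|^2d\xi$ is the product of a measure of mass at most one on $\mathbb Re_t$ and the centered Gaussian law with covariance $I/4$ on $e_t^\perp$.

Set $R=\sqrt{3\log N}$. Let $\Omega_t$ be the set of $\xi$ whose orthogonal projection onto $\operatorname{span}(e_t,e_u,e_r)\cap e_t^\perp$ has length at most $R$ for all $u,r$. These subspaces have dimension at most two, so
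$$\|\widehat\psi_t\mathbf 1_{\Omega_t^c}\|^2\le N^2e^{-2R^2}=N^{-4}.$$
Let $\Omega=\bigcup_t\Omega_t$, and define $\psi^*$ by $\widehat{\psi^*}=\widehat\psi\,\mathbf 1_\Omega$. Then $\|\psi-\psi^*\|\le N^{-1}$, and hence
$$\mathbb E[S^2T_\eta]\le2\sum_r\|\psi^*\mathbf 1_{\Pi_r}\|^2+1.\tag{3.7}$$
For $\xi\in\Omega$, let $t(\xi)$ be the first index $t$ with $\xi\in\Omega_t$.

*Step 3: Intersections with lines.* Suppose that $\xi$ and $\xi'=\xi+ae_r$ belong to $\Omega$. Put $t=t(\xi)$ and $u=t(\xi')$. We claim that
$$|a|\min\{\kappa_{t-r},\kappa_{u-r}\}\le6R.\tag{3.8}$$

Let $\lambda=\langle\xi,e_t\rangle$ and $\lambda'=\langle\xi',e_u\rangle$. By symmetry, assume that $|\lambda|\ge|\lambda'|$. We may also assume that $|a|>4R$. Projecting onto $\operatorname{span}(e_t,e_u,e_r)$ gives
$$|\lambda e_t+ae_r-\lambda'e_u|\le2R.$$
In particular, $|a|\le2|\lambda|+2R$, so $|a|\le4|\lambda|$. By (3.5),
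$$\big\|\,|\lambda e^{i(t-r)\omega}+a|-|\lambda'|\,\big\|_{L^2(\nu)}\le2R.$$
Multiply the function inside the norm by $|\lambda e^{i(t-r)\omega}+a|+|\lambda'|$, which is at most $6|\lambda|$. This gives
$$\big\|\lambda^2+a^2-\lambda'^2+2\lambda a\cos((t-r)\omega)\big\|_{L^2(\nu)}\le12R|\lambda|.$$
An $L^2$ norm is at least the standard deviation, so the left side is at least $2|\lambda a|\kappa_{t-r}$. This proves (3.8).

*Step 4: The uncertainty principle.* Put $b=\eta R\ge q^{-2}$. For each $r$, partition $\Omega$ into the sets
$$E_{r,0}=\{\xi\in\Omega:\kappa_{t(\xi)-r}\le b\},\qquad E_{r,j}=\{\xi\in\Omega:2^{j-1}b<\kappa_{t(\xi)-r}\le2^jb\},\quad j\ge1.$$
Define $\psi_{r,j}$ by $\widehat\psi_{r,j}=\widehat\psi\,\mathbf 1_{E_{r,j}}$. By (3.6), each $\xi$ belongs to $E_{r,j}$ for $O(q2^{j/2}\sqrt b)$ values of $r$. Thus
$$\sum_r\|\psi_{r,j}\|^2\lesssim q2^{j/2}\sqrt b\,\|\psi\|^2.\tag{3.9}$$

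If $g\in L^2(\mathbb R)$ and $\widehat g$ is supported on an interval of length $d$, the Cauchy–Schwarz inequality gives
$$\int_{-\eta}^\eta|g|^2\le\frac{\eta d}\pi\int|g|^2.$$
For $j\ge1$, (3.8) shows that $E_{r,j}$ meets each line parallel to $e_r$ in a set of diameter at most $6R/(2^{j-1}b)$. Take the Fourier transform of $\psi_{r,j}$ in the directions orthogonal to $e_r$, apply the last inequality on each line, and use Plancherel's theorem. We obtain
$$\|\psi_{r,j}\mathbf 1_{\Pi_r}\|^2\le4\cdot2^{-j}\|\psi_{r,j}\|^2.$$
This inequality is trivial for $j=0$.

Since $\psi^*=\sum_j\psi_{r,j}$ for each $r$, the Cauchy–Schwarz inequality and (3.9) give
$$\sum_r\|\psi^*\mathbf 1_{\Pi_r}\|^2\lesssim\sum_{j\ge0}2^{j/4}\sum_r\|\psi_{r,j}\mathbf 1_{\Pi_r}\|^2\lesssim q\sqrt b\,\|\psi\|^2\sum_{j\ge0}2^{-j/4}.$$
Together with (3.7), this proves the proposition. ∎

## 4. Proof of Main Results

### 4.1. Upper bound for Gaussian innovations

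*Proof of Theorem 1.2(b).* Normalize $\operatorname{Var}X_t=1$, and let $\rho$ be the covariance. Set
$$N=8q,\qquad L=\log N,\qquad\ell=C_0qL^{3/4}/\sqrt n,$$
where $C_0\ge2$ is an absolute constant chosen at the end. We may assume that $\ell\le1$. It suffices to verify (3.4).

*Correlation estimates.* For $1\le k\le q$, let $j=\lfloor q/k\rfloor+1\le2q/k$. Since $X_0$ and $X_{jk}$ are independent, telescoping gives $\sqrt2\le j\|X_0\pm X_k\|_2$ for either sign. Hence
$$\|X_0\pm X_k\|_2\ge\frac k{\sqrt2\,q},\qquad\sqrt{1-\rho(k)^2}\ge\frac k{2q}.\tag{4.1}$$
In particular, Lemma 3.5 applies to $X_1,\dots,X_q$.

Let $\delta=\min_{1\le k\le q}\|X_0+X_k\|_2\le2$, attained at $k=h$. By (4.1), $1\le h\le\sqrt2\,q\delta$. Sheppard's arcsine formula gives
$$2\pi\sigma^2=\sum_k\arcsin\rho(k)=\sum_{m\text{ odd}}a_m\sum_k\rho(k)^m,$$
where $a_m\approx m^{-3/2}$ are the Taylor coefficients of $\arcsin$.

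Every inner sum is nonnegative, because $\rho^m$ is positive definite. Also $\rho(k)\ge-e^{-\delta^2/2}$ for all $k$. For odd $m\ge2L/\delta^2$, the inner sum is therefore at least $1-2qe^{-m\delta^2/2}\ge\frac34$. It follows that $\sigma^2\gtrsim\delta/\sqrt L$.

Put $\eta=4\delta\sqrt L$ and $K=q\sigma L^{3/4}$. We have shown that
$$\eta\ge1/q,\qquad h\lesssim q\sqrt\eta,\qquad q\sqrt\eta\,L^{1/4}\lesssim K.\tag{4.2}$$

*Third moments at $x=0$.* We have $\mathbb P(|X_t+X_{t+h}|>\eta)\le2N^{-8}$. Moreover,
$$|X_t+X_{t+h}|\le\eta<|X_t|\quad\Longrightarrow\quad I_t(0)+I_{t+h}(0)=0.\tag{4.3}$$
Both facts also hold in the circular model. Summing over the circle gives $|S_N^\circ|\le\#\{t:|X_t^\circ|\le\eta\}$, outside an event of probability at most $2N^{-7}$. By Proposition 3.6, (4.2) and (3.3),
$$\mathbb E|S_N^\circ|^3\lesssim K\,\mathbb E(S_N^\circ)^2+1\lesssim Kq\sigma^2.$$
Lemma 3.2 gives the same bound for $\mathbb E|B_j(0)|^3$ when $1\le j\le J-2$.

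For the three remaining indices, we bound the block sums directly. Shifting the range of summation in $G_j(0)$ by $h$ changes the sum by at most $h$. Thus (4.3) gives $|G_j(0)|\le h+T_\eta$ outside an event of probability at most $2N^{-7}$, where $T_\eta$ is the occupation count in that block. By Lemma 3.5 with $\beta=3/2$ and (4.2),
$$\mathbb E|G_j(0)|^3\lesssim h^3+q\,\mathbb ET_\eta^2+1\lesssim q^3\eta^{3/2}\lesssim K^3.$$
By (3.3), $K\le\ell\sigma\sqrt n\le2\ell s$. Therefore
$$\sum_j\mathbb E|B_j(0)|^3\lesssim Kn\sigma^2+K^3\lesssim\ell s^3.\tag{4.4}$$

*Third moments at other levels.* Let $|w|\le1/(2\ell)$. Then
$$|\Phi(x)-\tfrac12|=\frac{|w|s}n\le\frac{\sqrt{q/n}}{2\ell}\le\frac14,$$
so $|x|\lesssim|w|s/n$. We have $\|G_j(x)-G_j(0)\|_3\le2\|T_{|x|}\|_3$ and $T_{|x|}\le q$. By (3.2) and Lemma 3.5 with $\beta=5/3$,
$$\sum_j\mathbb E|B_j(x)-B_j(0)|^3\lesssim nq|x|+nq^2|x|^{5/3}\lesssim(1+|w|)^2s^3\Big(\frac q{s^2}+\frac{q^2}{s^{4/3}n^{2/3}}\Big).$$
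Since $s^2\gtrsim n/q$, the last bracket is $\lesssim q^2/n+(q^2/n)^{4/3}\lesssim\ell$. With (4.4), this proves the second inequality in (3.4).

*Variance comparison.* Let $\gamma_k(x)=\mathbb E\,I_0(x)I_k(x)$. Differentiation gives
$$\gamma_k'(x)=2\phi(x)\big(\Phi(u_kx)-\Phi(x)\big),\qquad u_k=\sqrt{\frac{1-\rho(k)}{1+\rho(k)}}.$$
Here $u_0=0$, and $u_k\le4q/|k|$ for $1\le|k|\le q$ by (4.1). Thus $|\gamma_k(x)-\gamma_k(0)|\lesssim(1+u_k)x^2$, and
$$|\operatorname{Var}S_n(x)-s^2|\lesssim nqLx^2\lesssim\frac{qL}nw^2s^2\le\frac{qL}{n\ell}|w|s^2.$$
The implicit constants do not depend on $C_0\ge2$. Taking $C_0$ large gives the first inequality in (3.4), and Lemma 3.3 completes the proof. ∎

### 4.2. The Gaussian example

*Proof of Theorem 1.2(a).* We apply Lemma 3.4 to the model (2.1), with $H=\sqrt q$. Recall that $\varepsilon=1/q$ and $n\approx q^2$.

*Condition (i).* Write $\Lambda_k=\Lambda(k/q)$. By (2.2),
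$$\frac{2\pi s^2}n=\sum_{|k|\le q}(-1)^k\Big(1-\frac{|k|}n\Big)\arcsin\big(\Lambda_k(1-\varepsilon^2b_k)\big).$$
We have $b_0=0$. For $1\le|k|\le q$, we have $1-\Lambda_k^2\gtrsim(k/q)^2$, so Taylor's theorem gives
$$\arcsin\big(\Lambda_k(1-\varepsilon^2b_k)\big)=\arcsin\Lambda_k-\frac{\varepsilon^2b_k\Lambda_k}{\sqrt{1-\Lambda_k^2}}+O\Big(\frac{\varepsilon^4q^3}{|k|^3}\Big).$$
The remainders sum to $O(1/q)$.

For the middle terms, the sequence $(-1)^kb_k$ repeats the pattern $0,-1,2,-1$, so its partial sums are bounded. The sequence $(1-k/n)\Lambda_k/\sqrt{1-\Lambda_k^2}$ is nonnegative and nonincreasing for $1\le k\le q$, with first term $O(q)$. Summation by parts bounds their contribution by $O(\varepsilon^2q)=O(1/q)$.

For the first terms, note that
$$\arcsin\Lambda=\frac\pi2-2\arcsin\sqrt{(1-\Lambda)/2}$$
is smooth on $[0,\infty)$, including the endpoint. The sequence $g_k=(1-|k|/n)\arcsin\Lambda_k$ therefore has second differences $O(q^{-2})$ at $k\ne0$ and $O(q^{-1})$ at $k=0$. Hence
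$$\sum_k(-1)^kg_k=-\frac14\sum_k(-1)^k(g_{k+1}-2g_k+g_{k-1})=O(1/q).$$
We conclude that $s^2\lesssim n/q\approx H^2$.

*Condition (ii).* For fixed $z$, the level $x=zH/(n\theta)$ is $O(q^{-3/2})$. The block sums are $1$-dependent. By (4.1) and Lemma 3.5,
$$\operatorname{Var}(S_n(x)-S_n(0))\lesssim\frac nq\big(q|x|+q^2|x|^{3/2}\big)=O(q^{3/4})\ll H^2.$$

*Condition (iii).* Let $D=\lfloor n/(6q)\rfloor-1\approx q$. Resample the white noise driving $U$ on each interval $[6j,6j+4]$, $1\le j\le D$. Denote the resulting processes by $U'$ and $X'$, and put
$$\Delta_j=\sum_{t/q\in[6j,6j+5]}\big(\mathbf 1_{X_t\le0}-\mathbf 1_{X_t'\le0}\big).$$
These terms sum to the change in $S_n(0)$. They are symmetric by exchangeability. They are independent because $\Delta_j$ uses only the noises on $[6j-1,6j+5]$.

Fix $j$ and translate its window to $[0,5]$. We use the standard fact that a centered Gaussian measure on a space of continuous functions charges every uniform ball centered at a Cameron–Martin element. Adding a constant drift to the original noise of $U$ on $[0,4]$ shifts $U$ by a constant on $[1,4]$ and leaves $U'$ unchanged. Therefore the event
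$$U\ge4\text{ on }[1,4],\qquad|U'|\le\tfrac12\text{ on }[0,5]\tag{4.5}$$
has a fixed positive probability.

Split the Brownian motion driving $Y$ on $[-1,5]$ into its linear part and an independent bridge. This gives $Y=\chi+\widetilde Y$ on $[0,5]$, where $\chi$ is a nondegenerate Gaussian variable independent of $\widetilde Y$.

The function $-\Lambda(\cdot-5/2)$ is a Cameron–Martin element for $Y$, with a unique minimum at $5/2$. Also $Y$ and $\widetilde Y$ have the same minimizers on $[0,5]$. For a sufficiently large constant $C_1\ge1$, there is thus a fixed positive probability that $\widetilde Y$ attains its minimum at some $\tau^*\in[2,3]$ and satisfies $|\widetilde Y|,|\widetilde Y''|\le C_1$ on $[0,5]$. Given such a path, the event
$$\min_{[0,5]}Y\in[\varepsilon,2\varepsilon]\tag{4.6}$$
has probability $\gtrsim\varepsilon$. Since (4.5) is independent of $Y$, all these events hold together with probability $\gtrsim1/q\approx1/D$.

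Suppose that they hold. For odd $t$, we have $X_t=X_t'$. For even $t$ in the window, (4.5) and (4.6) give $X_t'>0$. Hence every summand in $\Delta_j$ is nonnegative.

Within distance $\sqrt{\varepsilon/C_1}$ of $\tau^*$, we have $Y\le3\varepsilon$. At each corresponding time $t\equiv2\pmod4$, this gives $X_t\le3\varepsilon-4\varepsilon<0$. There are $\gtrsim\sqrt q$ such times, so $\Delta_j\gtrsim H$. This proves (iii).

By Lemma 3.4, $M_n$ has no Gaussian limit and $\sigma_n^2=s^2/n\approx1/q$. ∎

### 4.3. Upper bound for general innovations

*Proof of Theorem 1.3(b).* Changing the level from $0$ to $x$ changes each covariance of indicators by at most $4|F(x)-\frac12|$. Thus
$$|\operatorname{Var}S_n(x)-s^2|\le12q|w|s.$$
Take $\ell=12q/s$, which we may assume is at most one. Since $|B_j(x)|\le3q$, orthogonality gives
$$\sum_j\mathbb E|B_j(x)|^3\le3q\operatorname{Var}S_n(x)\le\ell s^3\qquad\text{when }|w|\le1/(2\ell).$$
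Now apply Lemma 3.3, and note that $\sqrt{q/n}\le q/s\lesssim q^{3/2}/\sqrt n$ by (3.3). ∎

### 4.4. The stable example

*Proof of Theorem 1.3(a).* We apply Lemma 3.4 to the model (2.3), with $H=m$. Here $m\ll n\lesssim m^3$.

For large $n$, the variables $X_t$ and $Y(\tau)$ are stable with scale $\approx1$, uniformly in $t$ and $\tau$. Their densities are therefore uniformly bounded, and $\theta\approx1$. The restrictions of $Y$ and $U$ to $[0,1]$ use disjoint sets of innovations, so they are independent. We begin with three estimates.

*Suprema.* Let $Q$ be $U$ or a derivative $Y^{(r)}$ of fixed order $r\ge0$. On any fixed bounded interval,
$$\mathbb P(\sup|Q|>y)\lesssim y^{-\alpha}.\tag{4.7}$$
Indeed, $\sup Q^2\lesssim\int(Q^2+Q'^2)$. Given $(|\zeta_i|)$, the signs are independent. The conditional expectation of this integral is thus $\lesssim m^{-2/\alpha}\sum\zeta_i^2$, with $O(m)$ terms in the sum. The conditional Markov inequality bounds the probability in (4.7) by
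$$Cm\,\mathbb E\min\{1,\zeta_0^2/(m^{1/\alpha}y)^2\}\lesssim y^{-\alpha}.$$

*Joint densities.* Let $h=k/m$ with $1\le k\le m$. The characteristic function of $(Y(t/m),Y(t/m+h))$ at $(a,b)$ is
$$\exp\Big(-\frac1m\sum_i\big|(a+b)f(i/m)+bh\,f_h(i/m)\big|^\alpha\Big),$$
where $f_h=(f(\cdot+h)-f)/h$. Put $f_0=f'$. For each $h\in[0,1]$, the functions $f$ and $f_h$ are linearly independent, and $f_h$ depends continuously on $h$ in the uniform norm.

By compactness and uniform convergence of the Riemann sums, the characteristic function is at most $\exp(-c(|a+b|+|b|h)^\alpha)$ for large $m$. Fourier inversion bounds the joint density by $Cm/k$. Hence Lemma 3.5 applies to $(Y(t/m))_{1\le t\le m}$. By the independence of $Y$ and $U$ on $[0,1]$, it also applies to $(X_t)_{1\le t\le m}$.

*Sign changes.* Let $\mathcal N$ be the number of sign changes of $(Y(t/m))_{1\le t\le m}$. If $\mathcal N\ge rk$, then one of $k$ equal subintervals of $[0,1]$ contains $r$ zeros of $Y$. By Rolle's theorem, $|Y|\le k^{-r}\sup_{[0,1]}|Y^{(r)}|$ on that subinterval. Apply (4.7) with $y=k^{r/2}$, and use the density bound at the $k$ left endpoints. This gives
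$$\mathbb P(\mathcal N\ge rk)\lesssim k^{-\alpha r/2}+k^{1-r/2}.$$
Choosing $r=r(\alpha)$ large, we get $\mathbb E\mathcal N^2\lesssim1$.

*Condition (i).* Fix $\beta\in(\max\{1,\alpha\},2)$. Put
$$\eta=\varepsilon\sup_{[0,1]}|U|,\qquad\bar\eta=\min\{\eta,1\},\qquad T=\#\{1\le t\le m:|Y(t/m)|\le\eta\}.$$
By (4.7), $\mathbb E\bar\eta^\beta\lesssim\varepsilon^\alpha$. Condition on $\eta$ and apply Lemma 3.5. Using $T\le m$ and $m\bar\eta\le1+m^2\bar\eta^\beta$, we obtain
$$\mathbb ET^2\lesssim1+m^2\varepsilon^\alpha\lesssim m^3/n.$$

For all but at most $T$ indices, $X_t$ has the sign of $(-1)^tY(t/m)$. Hence the sum of $I_t(0)$ over any subinterval of $[1,m]$ is at most $\mathcal N+1+T$ in absolute value. Therefore
$$\mathbb E\max_{1\le u\le v\le m}\Big|\sum_{t=u}^vI_t(0)\Big|^2\lesssim\frac{m^3}n\ll m^2.\tag{4.8}$$
The sums over consecutive blocks of length $m$ are $3$-dependent. Thus $s^2\lesssim(n/m)(m^3/n)=H^2$.

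*Condition (ii).* For $x=zm/(n\theta)$ with $z$ fixed, Lemma 3.5 gives
$$\operatorname{Var}(S_n(x)-S_n(0))\lesssim\frac nm\big(m|x|+m^2|x|^\beta\big)=O\big(m+m^2(m/n)^{\beta-1}\big)\ll H^2.$$

*Condition (iii).* Let $D=\lfloor n/(10m)\rfloor-1$. Resample the innovations in $(10jm,10jm+m]$ for $1\le j\le D$, and call the resulting process $X'$. The $j$th window affects only the times in $(10jm,10jm+4m]$. The resulting changes $\Delta_j$ of the count are i.i.d. and symmetric.

Translate one window to $[1,m]$, and fix $i\in[1,m]$. Let $\widetilde X$ be obtained from $X$ by replacing $\zeta_i$ with a further independent copy $\widetilde\zeta_i$. Then
$$X_t=\widetilde X_t+(\zeta_i-\widetilde\zeta_i)c_{t-i}.\tag{4.9}$$
Put $y=C_2n^{1/\alpha}$, and let $\mathcal E_i$ be the event that:

- $|\widetilde\zeta_i|\le y/2$ and $\max_{1\le t\le4m}|\widetilde X_t|\le C_1$;
- every sum of the signs of $\widetilde X$, or of $X'$, over a subinterval of $[1,4m]$ has absolute value at most $m/100$.

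This event is independent of $\zeta_i$. By (4.7) and (4.8), we can choose $C_1$ so that, for every fixed $C_2$, we have $\mathbb P(\mathcal E_i)\ge\frac12$ for large $n$.

Let $\mathcal I=\mathbb Z\cap[0.01m,0.99m]$. On $\mathcal I\cup(2m+\mathcal I)$, the coefficients have absolute value $\gtrsim\varepsilon m^{-1/\alpha}=n^{-1/\alpha}$. For $C_2$ large, on $\mathcal E_i\cap\{|\zeta_i|>y\}$ the last term of (4.9) therefore determines the sign of $X_t$ at the corresponding times. These signs alternate on $i+\mathcal I$ and are constant on $i+2m+\mathcal I$.

The rest of $[1,4m]$ consists of three intervals on which $X=\widetilde X$, together with at most $0.04m+O(1)$ further points. Consequently,
$$2|\Delta_j|\ge(0.98-0.04-0.03-0.01)m-O(1)\ge m/2.$$
Finally, $p=\mathbb P(|\zeta_0|>y)\approx1/n$. Bonferroni's inequality over $i\in[1,m]$ gives
$$\mathbb P(|\Delta_j|\ge m/4)\ge\frac{mp}2-\frac{m^2p^2}2\gtrsim\frac1D.$$
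This proves (iii). By Lemma 3.4, $M_n$ has no Gaussian limit and $\sigma_n\sqrt n=s\approx q$. ∎

## 5. Optimality and other quantiles

The examples show that the powers of $q$ in the bounds $q^{3/2}/\sqrt n$ and $q(\log8q)^{3/4}/\sqrt n$ cannot be lowered. They do not determine the exact rate below the critical orders, where symmetry may give faster convergence. We also do not know whether the logarithm in Theorem 1.2(b) is needed.

**Conjecture 5.1.** *For Gaussian innovations, $d_n^*\to0$ whenever $q\ll\sqrt n$.*

We finish by showing that, for Gaussian data, the failure at order $\sqrt n$ is specific to the median. The proof uses the standard Hermite truncation argument.

**Proposition 5.2.** *Fix $p\in(0,1)$ with $p\ne\frac12$, and let $x_p=\Phi^{-1}(p)$. Consider centered Gaussian $\mathrm{MA}(q)$ models with unit variance, arbitrary coefficients and $q\ll n$. Let $Q_n$ be the order statistic of rank $\lfloor np\rfloor+1$, and let $s_p^2=\operatorname{Var}S_n(x_p)$. Then $n\phi(x_p)(Q_n-x_p)/s_p$ converges in law to $Z$.*

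*Proof.* Let $h_k$ be the orthonormal Hermite polynomials, and put $W_k=\sum_{t=1}^nh_k(X_t)$. These sums are orthogonal, with variances $V_k=\sum_{t,u=1}^n\rho(t-u)^k$. In particular, $V_k\le V_2$ for $k\ge2$.

Since $x_p\ne0$, the first two Hermite coefficients of $\mathbf 1_{(-\infty,x_p]}$ are both nonzero. Hence $s_p^2\gtrsim V_1+V_2$, and for every square-integrable $g$,
$$\operatorname{Var}\sum_{t=1}^ng(X_t)\lesssim s_p^2\operatorname{Var}g(Z),\tag{5.1}$$
with a constant depending only on $p$.

For fixed $k\ge2$, the variable $W_k$ is a sum of $O(n/q)$ block sums that are $1$-dependent. Each lies in the $k$th Wiener chaos and has variance at most $2qV_2/n$. By hypercontractivity, the fourth cumulant of $W_k$ is $O_k(qV_2^2/n)=o(s_p^4)$. The variable $W_1$ is Gaussian.

By Nualart and Peccati (2005) and Peccati and Tudor (2005), a vector with components in distinct fixed chaoses converges to a Gaussian vector if its variances converge and its fourth cumulants tend to zero. Apply this along subsequences, and truncate the Hermite expansion using (5.1). It follows that $S_n(x_p)/s_p$ converges in law to $Z$.

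Finally, fix $z$ and put $x=x_p+zs_p/(n\phi(x_p))$. Since $s_p/n\le\sqrt{q/n}\to0$, (5.1) gives $\operatorname{Var}(S_n(x)-S_n(x_p))\ll s_p^2$. Therefore
$$\mathbb P(Q_n\le x)=\mathbb P\big(S_n(x)>-n(\Phi(x)-p)\big)\to\Phi(z).\qquad∎$$

## References

Agmon, S. and Hörmander, L. (1976). Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* 30.

Aizenman, M., Goldstein, S. and Lebowitz, J. L. (2001). Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. *J. Stat. Phys.* 103.

Bardet, J.-M. and Surgailis, D. (2013). Moment bounds and central limit theorems for Gaussian subordinated arrays. arXiv:1104.4732.

Berk, K. N. (1973). A central limit theorem for $m$-dependent random variables with unbounded $m$. *Ann. Probab.* 1.

Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13.

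Cai, Z.-J., Shao, Q.-M. and Zhang, Z.-S. (2026). Refined Berry–Esseen bounds under local dependence. arXiv:2602.02217.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32, 1985–2028.

Dey, P. S. and Terlov, G. (2022). Berry–Esseen theorem for sample quantiles with locally dependent data. arXiv preprint.

Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188.

Janisch, M. (2026). A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519.

Janisch, M. and Lehéricy, T. (2024). Berry–Esseen-type estimates for random variables with a sparse dependency graph. arXiv:2212.02590.

Janson, S. (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

Lahiri, S. N. and Sun, S. (2009). A Berry–Esseen theorem for sample quantiles under weak dependence. *Ann. Appl. Probab.* 19, 108–126.

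Nourdin, I., Peccati, G. and Yang, X. (2019). Berry–Esseen bounds in the Breuer–Major CLT and Gebelein's inequality. arXiv:1812.08838.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33.

Peccati, G. and Tudor, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*.

Reiss, R.-D. (1974). On the accuracy of the normal approximation for quantiles. *Ann. Probab.* 2.

Romano, J. P. and Wolf, M. (2000). A more general central limit theorem for $m$-dependent random variables with unbounded $m$. *Statist. Probab. Lett.* 47.

Sen, P. K. (1968). Asymptotic normality of sample quantiles for $m$-dependent processes. *Ann. Math. Statist.* 39.
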